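# Sharp error bounds for the quasi-Monte Carlo Metropolis algorithm

Claude

*Autonomous unpublished manuscript*

**Metropolis–Hastings sampling on a finite state space is known to remain consistent when its inputs are completely uniformly distributed. This work makes that theorem quantitative and sharp. For any regular, irreducible sampler on a finite state space, we study the worst limiting error over inputs that are equidistributed over $m$ consecutive steps. That error is either exponentially small in $m$ or asymptotic to $\gamma/\sqrt m$, where $\gamma>0$ is the expected maximum of an explicit Gaussian vector. Deterministic cycles aside, the exponential rate holds for all integrands if and only if copies of the chain with shared inputs can all merge. In the slow case, a completely uniformly distributed sequence with polynomially small discrepancy can leave an error of order $(\log n)^{-1/2}$ after $n$ steps.**

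coalescence | completely uniformly distributed | equidistribution | Markov chain Monte Carlo | worst-case error

Markov chain Monte Carlo (MCMC) is normally driven by numbers that imitate independent and identically distributed (IID) uniform variables. Quasi-Monte Carlo (QMC) versions use more evenly balanced numbers, such as the full period of a small generator. The basic justification is Theorem 3 of Owen and Tribble (1). It says that a regular sampler on a finite state space that is consistent for IID inputs is also consistent for completely uniformly distributed (CUD) inputs. That theorem asks for uniformity in every dimension and gives no error bound. A real generator is uniform in only finitely many dimensions, so one would like to know how much accuracy a given amount of uniformity guarantees.

In this work, we answer that question for finite state spaces. We first give an error bound that holds for every input sequence and contains the theorem of ref. 1. For irreducible samplers we then show that its leading term is sharp. There are exactly two regimes. In the slow one we find the exact asymptotic constant, and in the fast one we find the error up to a constant factor. The regime depends on how the sampler uses its inputs, and not only on its transition matrix.

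The sections are as follows. *Background* sets up notation. *Inputs of Finite Order* defines the worst-case error and shows how to build inputs with a prescribed bias. *Error Bounds* contains the main results, of which *Theorem 3* is central. *Gibbs Sampler* gives two ways to be in the fast regime. *Illustration* works out a two-state chain and the Ising model. *Conclusions* discusses the scope of the results. First we review earlier work.

Consistency under CUD inputs goes back to Chentsov (2), for chains sampled by inversion. The result of ref. 1 was extended to triangular arrays in ref. 3, and to continuous state spaces under coupling or contraction conditions in ref. 4. Schnorr and Stimm (5) proved a parallel theorem for automata reading normal sequences. Bienvenu, Gimbert, and Pulari (6) recently made that theorem quantitative in a different sense: they express the finite-state dimension of a sequence through a divergence maximized over all chains.

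Dick, Rudolf, and Zhu (7) and Dick and Rudolf (8) bound the error by a pull-back discrepancy, which is defined through the chain itself. They show that some inputs nearly attain the Monte Carlo rate. Faster rates are known for certain contracting samplers (9, 10), and ref. 11 is a recent survey. On the negative side, Benjamini, Kozma, and Romik (12) construct walks with $k$-wise independent steps that have no limiting distribution modulo an integer, and Brent (13) questions equidistribution as a criterion for generators. We know of no earlier work that finds the worst-case error of a general finite sampler in terms of the order of equidistribution.

Several of our tools are borrowed. The upper bound refines the sliding-window argument of refs. 1 and 2 with the martingale decomposition of Gordin and Lifšic (14). Running all starting states with shared inputs is familiar from Propp and Wilson (15), and complex tilting of a transition matrix is due to Nagaev (16). The new contributions are the matching lower bounds, the exact constant, and the criterion separating the regimes.

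## Background

**MCMC.** Let $\Omega=\{\omega_1,\dots,\omega_K\}$. A sampler has the form

$$x_i=\phi(x_{i-1},v_i),\qquad v_i=(u_{d(i-1)+1},\dots,u_{di})\in[0,1]^d .$$

It is *regular* if every set $\{v:\phi(x,v)=y\}$ is Jordan measurable. The volume of that set is the transition probability $P(x,y)$. A Metropolis–Hastings sampler with a homogeneous regular proposal is regular in this sense (1).

Throughout, the sampler is regular and $P$ has exactly one closed class, with stationary distribution $p$. The second condition is equivalent to consistency for IID inputs from every start. Then $P$ is irreducible exactly when $p$ is positive on all of $\Omega$.

For $f:\Omega\to\mathbb R$ we estimate $\mu=\sum_xp(x)f(x)$ by $\hat\mu_n=(1/n)\sum_{i=1}^nf(x_i)$. Constants may depend on the sampler and on $f$.

**Letters.** Fix a partition of $[0,1]^d$ into finitely many Jordan measurable cells, such that the map $\phi(\cdot,v)$ is the same for all $v$ in a cell. Regularity provides one. We call the cells *letters* and strings of letters *words*. We write $ax=\phi(x,v)$ for $v\in a$.

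Let $q(a)$ be the volume of $a$, and let $\mathcal A$ be the set of letters with $q(a)>0$. Actual inputs are allowed to fall in cells of volume zero. Unless we say otherwise, $E$ and $\Pr$ refer to IID letters $a_1,a_2,\ldots\sim q$.

**Increments.** The equation $h-Ph=f-\mu$ has a solution $h$, unique up to an additive constant. Put

$$H=\max h-\min h,\qquad g(x,a)=h(ax)-Ph(x).$$

Then $|g|\le H$ and $\sum_aq(a)g(x,a)=0$. The asymptotic variance of ordinary MCMC is $\sigma^2=\sum_{x,a}p(x)q(a)g(x,a)^2$.

**Shared Inputs.** Let $Y_0$ be the identity map of $\Omega$ and let $Y_t=a_tY_{t-1}$. Thus $Y_tx$ is the position at time $t$ of the copy started at $x$. The $Y_t$ form a Markov chain on the finite set of maps reachable from the identity, which we call the *composition chain*. The sampler is *coalescent* if this chain can reach a constant map. A home state in the sense of ref. 1 achieves that in one step.

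For a map $Y$ and a letter $a$, let $\xi(Y,a)\in\mathbb R^K$ have coordinates $g(Yx,a)$ for $x\in\Omega$. Put $\xi_t=\xi(Y_{t-1},a_t)$ and $S_m=\xi_1+\dots+\xi_m$. Then $S_m$ is a martingale. Define

$$G_m=\frac1m\max\Big\{E\max_xS_m(x),\ E\max_x\big(-S_m(x)\big)\Big\},\qquad B_m=E\Big(\max_x\xi_m(x)-\min_x\xi_m(x)\Big).$$

**Standard Tools.** A centered variable $X$ confined to an interval of length $H$ has $Ee^{\theta X}\le e^{\theta^2H^2/8}$. A sum of $k$ independent such variables exceeds $t$ in absolute value with probability at most $2e^{-2t^2/(kH^2)}$. Both facts are due to Hoeffding (17).

If a vector martingale has bounded increments whose averaged conditional covariances converge almost surely to a constant matrix $\Sigma$, then its value at time $m$, divided by $\sqrt m$, converges in law to $N(0,\Sigma)$ (18).

A circulation on a finite directed graph can be made an integer circulation by rounding each edge value to its floor or ceiling (19).

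## Inputs of Finite Order

Let $D_{n,s}$ be the star discrepancy of the points $(v_i,\dots,v_{i+s-1})\in[0,1]^{ds}$, $1\le i\le n$. That is the largest difference between the fraction of these points in a box $[0,z]$ and the volume of the box. Let $\Delta_{n,m}$ be the total variation distance between $q^m$ and the empirical distribution of the words $(a_i,\dots,a_{i+m-1})$, $1\le i\le n$, where $a_i$ is the letter containing $v_i$.

***Definition 1 ($m$-distributed):*** The inputs are $m$-distributed if $D_{n,m}\to0$ as $n\to\infty$. The worst-case error of order $m$ is

$$e_m=\sup\ \limsup_{n\to\infty}|\hat\mu_n-\mu|,$$

where the supremum is over all $m$-distributed inputs and all $x_0$.

For $d=1$ this is Knuth's notion of an $m$-distributed sequence (20). Because cells are Jordan measurable, $m$-distributed inputs have $\Delta_{n,m}\to0$.

The $u_i$ are CUD if and only if the inputs are $m$-distributed for every $m$. For one direction, every $m$-tuple of consecutive $u_i$ is one of $d$ coordinate projections of an $m$-tuple of consecutive $v_i$. For the other, nonoverlapping blocks of $dM$ terms of a CUD sequence are uniformly distributed (ref. 1, Lemma 1). All but a fraction $m/M$ of the $m$-tuples lie within one block, and $M$ is arbitrary. For weakly CUD $u_i$, whose nonoverlapping blocks have discrepancy tending to zero in probability, the same argument gives $\Delta_{n,m}\to0$ in probability.

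Bad inputs are those for which the current state is correlated with the letters about to be read. The next definition describes such correlations. On $\Omega\times\mathcal A^m$ we use coordinates $(x_0,a_1,\dots,a_m)$ and put $x_t=a_tx_{t-1}$.

***Definition 2 (Admissible):*** A real or complex measure $Q$ on $\Omega\times\mathcal A^m$ is *shift invariant* if $(x_0,a_1,\dots,a_{m-1})$ and $(x_1,a_2,\dots,a_m)$ have the same image measure. It is *admissible of order $m$* if it is also a probability measure under which $(a_1,\dots,a_m)\sim q^m$.

For admissible $Q$, put $\operatorname{bias}(Q)=E_Qf(x_0)-\mu$. Under $Q$, the states $x_0$ and $x_1$ have the same law, and so do all the pairs $(x_{t-1},a_t)$. Therefore

$$\operatorname{bias}(Q)=E_Q\big(h(x_1)-Ph(x_0)\big)=E_Q\,g(x_{t-1},a_t),\qquad 1\le t\le m. \qquad [1]$$

The measure $p\otimes q^m$ is admissible with bias zero. Let $V_m$ be the largest bias of an admissible measure of order $m$.

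**Lemma 1.** *Let $P$ be irreducible, fix $x_0$, and let $Q_j$ be admissible of order $m_j$ for $j\ge1$. There are an input sequence and a constant $C$ such that, for all $n,s\ge1$ and $k=\lfloor\sqrt{2n}\rfloor$,*

$$\Big|\hat\mu_n-\mu-\frac1n\sum_{j\le k}j\operatorname{bias}(Q_j)\Big|\le Cn^{-1/5},\qquad D_{n,s}\le Csn^{-1/5}+\frac1n\sum_{j\le k,\ m_j<s}j .$$

*Proof:* An admissible $Q$ of order $m$ extends to a process in which every window $(x_t,a_{t+1},\dots,a_{t+m})$ has law $Q$. Draw the first window from $Q$. For each later window, draw the last letter from its $Q$-conditional law given the rest of that window. Shift invariance gives the claim by induction on $t$.

Let block $j$ consist of $j$ steps of this process for $Q_j$, with each input drawn independently and uniformly from its letter. Within the block, any $s\le m_j$ consecutive inputs are IID uniform, and $f$ has mean $\mu+\operatorname{bias}(Q_j)$ at every step. Take the blocks to be independent. Before each block, insert at most $K$ inputs that steer the chain to the block's initial state, as irreducibility permits. The first $n$ steps differ from the union of the first $k$ blocks in $O(k)$ positions.

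For a box $[0,z]\subset[0,1]^{ds}$, let $N_j$ count the $s$-tuples that lie wholly in block $j$ and fall in the box. The $N_j$ for $j\le k$ are independent and lie in $[0,k]$. Hence

$$\Pr\Big(\Big|\sum_{j\le k}(N_j-EN_j)\Big|>sk^{8/5}\Big)\le2\exp(-2s^2k^{1/5}).$$

These probabilities have a finite sum over all $k$, all $s$, and the $(k+1)^{ds}$ corners $z$ on the grid of mesh $1/k$. So almost surely none of these events occurs once $k$ is large. In the same way, the sum of $f$ over the first $k$ blocks is almost surely within $O(k^{8/5})$ of its mean. Fix such an outcome. Since $k^{8/5}/n=O(n^{-1/5})$, the first inequality follows.

For the second, $|EN_j-j\operatorname{Vol}([0,z])|$ is at most $s$ when $m_j\ge s$, and at most $j$ otherwise. The tuples counted by $D_{n,s}$ differ from those wholly inside the first $k$ blocks by $O(sk)$ tuples. Finally, any box $[0,z]$ lies between two grid boxes whose volumes differ by at most $ds/k$. Enlarging $C$ covers small $k$. □

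Taking all $Q_j$ equal gives, for irreducible $P$,

$$e_m\ge V_m. \qquad [2]$$

## Error Bounds

In our notation, the result to be improved reads as follows.

**Theorem 1 (1).** *If the $u_i$ are CUD, then $\hat\mu_n\to\mu$. If they are weakly CUD, then $\hat\mu_n\to\mu$ in probability.*

Our first result makes no assumption on the inputs.

**Theorem 2.** *For every input sequence, every $x_0$, and all $n,m\ge1$,*

$$|\hat\mu_n-\mu|\le\min(G_m,B_m)+2H\Delta_{n,m}+\frac{2Hm}{n}. \qquad [3]$$

*Moreover $G_m\le H\sqrt{\log K/(2m)}$.*

*Proof:* Let $g_i=g(x_{i-1},a_i)$ along the actual path. Then $f(x_i)-\mu=g_i+Ph(x_{i-1})-Ph(x_i)$. Summing over $i$ and shifting the index gives

$$\Big|\hat\mu_n-\mu-\frac1n\sum_{i=1}^ng_{i+t}\Big|\le\frac{(2t+1)H}{n},\qquad0\le t\le m-1. \qquad [4]$$

The number $g_{i+m-1}$ is coordinate $x_{i-1}$ of $\xi_m$, evaluated on the word $(a_i,\dots,a_{i+m-1})$. It is thus at most $\max_x\xi_m(x)$, which depends only on the word and lies in $[-H,H]$. So the average of $g_{i+m-1}$ over $i$ is at most $E\max_x\xi_m(x)+2H\Delta_{n,m}$. Also $E\max_x\xi_m(x)\le B_m$, because $E\min_x\xi_m(x)\le0$.

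Likewise, $\sum_{t=0}^{m-1}g_{i+t}$ is coordinate $x_{i-1}$ of $S_m$ on that word. After division by $m$, its average over $i$ is at most $G_m+2H\Delta_{n,m}$. Combining these two bounds with Eq. **4**, and repeating the argument for $-f$, proves Eq. **3**.

Applying Hoeffding's bound conditionally at each step gives $Ee^{\pm\theta S_m(x)}\le e^{m\theta^2H^2/8}$. Hence $E\max_x(\pm S_m(x))\le(\log K)/\theta+m\theta H^2/8$ for $\theta>0$. Minimizing over $\theta$ finishes the proof. □

Letting $n\to\infty$ and then $m\to\infty$ in Eq. **3** recovers both parts of *Theorem 1*. We also have $e_m\le\min(G_m,B_m)$.

The proof looks wasteful, because it grants every window its worst starting state, although overlapping windows must share one path. Our main result shows that asymptotically almost nothing is lost.

***Definition 3 (Gaussian maximum):*** Let $\mathcal C$ be a closed communicating class of the composition chain, with stationary distribution $\nu$. Put

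$$\Sigma_{\mathcal C}=\sum_{Y\in\mathcal C}\sum_{a\in\mathcal A}\nu(Y)q(a)\,\xi(Y,a)\xi(Y,a)^{\mathsf T},\qquad\gamma_{\mathcal C}=E\max_xZ_x,\quad Z\sim N(0,\Sigma_{\mathcal C}).$$

**Theorem 3.** *Let the sampler be regular with $P$ irreducible, and let $f:\Omega\to\mathbb R$. Then $\gamma_{\mathcal C}$ has the same value $\gamma\ge0$ for all $\mathcal C$, and the following hold.*

*(i) $\sqrt m\,e_m\to\gamma$ as $m\to\infty$.*

*(ii) If $\gamma=0$, there are constants $c>0$, $C<\infty$, and $0<\rho<1$ such that $cB_m\le e_m\le B_m\le C\rho^m$ for all $m\ge1$.*

*(iii) If the sampler is coalescent, then $\gamma=0$ for every $f$. If it is not coalescent and $P$ is not a permutation matrix, then $\gamma>0$ when $f$ is the indicator of some state.*

*Proof:* Let $T$ be the first time that $Y_t$ lies in a closed class. The composition chain is finite, so $\Pr(T>t)$ decays geometrically. Let $\alpha_{\mathcal C}>0$ be the probability that $Y_T\in\mathcal C$.

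*Step 1: The upper bound in (i).* Condition on the letters up to time $T$. If $Y_T\in\mathcal C$, the ergodic theorem shows that the averaged conditional covariances of the $\xi_t$ tend to $\Sigma_{\mathcal C}$. So $S_m/\sqrt m$ converges in law to the mixture $\sum_{\mathcal C}\alpha_{\mathcal C}N(0,\Sigma_{\mathcal C})$. Its second moments are bounded and the mixture is symmetric. Therefore

$$\sqrt m\,G_m\to\sum_{\mathcal C}\alpha_{\mathcal C}\gamma_{\mathcal C}. \qquad [5]$$

*Step 2: The lower bound in (i).* Fix $\mathcal C$. In this step only, we start the composition chain from $Y_0\sim\nu$, and $i$ denotes $\sqrt{-1}$. Then $W_m=S_m/\sqrt m$ has bounded second moments and converges in law to $Z\sim N(0,\Sigma_{\mathcal C})$.

We would like to choose the copy $x$ for which $W_m(x)$ is largest, but that rule need not be shift invariant. We will approximate it by one that is exactly shift invariant. Call a complex function $F$ on $\mathcal C\times\mathcal A^m$ *good* if the measure $F\cdot(\nu\otimes q^m)$ is shift invariant, with $\mathcal C$ in the place of $\Omega$. Good functions form a vector space that contains the constants and is closed under conjugation.

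For $\theta\in\mathbb R^K$ define a matrix on $\mathcal C$ by

$$M_\theta(Y,Y')=\sum_{a:\,aY=Y'}q(a)e^{i\theta\cdot\xi(Y,a)} .$$

The matrix $M_0$ is stochastic and irreducible, so $1$ is an algebraically simple eigenvalue, even if $M_0$ is periodic. For small $\theta$, therefore, $M_\theta$ has an eigenvalue $\lambda_\theta$ with left and right eigenvectors satisfying $l_\theta\to\nu$ and $r_\theta\to1$ as $\theta\to0$. Consider the complex measure

$$l_\theta(Y_0)\prod_{t=1}^m\Big(q(a_t)e^{i\theta\cdot\xi(Y_{t-1},a_t)}\Big)\,r_\theta(Y_m). \qquad [6]$$

Summing over $a_m$ gives $\lambda_\theta$ times the same expression with $m-1$ factors, evaluated at $(Y_0,a_1,\dots,a_{m-1})$. Summing over the pairs $(Y_0,a_1)$ with a given $Y_1$ gives $\lambda_\theta$ times that expression at $(Y_1,a_2,\dots,a_m)$. So the measure in Eq. **6** is shift invariant.

Now take $\theta=\tau/\sqrt m$ with $\tau$ fixed. The density of this measure is the good function

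$$\frac{l_\theta(Y_0)}{\nu(Y_0)}\,r_\theta(Y_m)\,e^{i\tau\cdot W_m}=e^{i\tau\cdot W_m}+o(1),$$

where the $o(1)$ is uniform over $\mathcal C\times\mathcal A^m$. Taking linear combinations and real parts, we conclude that for every real trigonometric polynomial $\psi$ there are real good functions that differ from $\psi(W_m)$ by a uniform $o(1)$.

Let $\varepsilon>0$. We claim that there are real trigonometric polynomials $\psi_x$, $x\in\Omega$, with

$$\inf_z\psi_x(z)>0,\qquad\sum_x\psi_x=1,\qquad E\sum_x\psi_x(Z)Z_x\ge\gamma_{\mathcal C}-\varepsilon. \qquad [7]$$

Put $\chi_x(z)=e^{\beta z_x}/\sum_ye^{\beta z_y}$, with $\beta$ so large that $E\sum_x\chi_x(Z)Z_x\ge\gamma_{\mathcal C}-\varepsilon/4$. Choose $J$ with $E(\|Z\|_\infty1_{\|Z\|_\infty\ge J})\le\varepsilon/4$. Extend $\chi_x$ periodically from $[-J,J)^K$, and let $\psi_x$ be a Fejér mean of the extension, of the same degree for all $x$. The product Fejér kernel is nonnegative with mass one, which gives the first two properties. As the degree grows, $\psi_x\to\chi_x$ at every point of $(-J,J)^K$. Dominated convergence then gives the third.

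For $x\ne\omega_K$, let $F_x$ be a real good function approximating $\psi_x(W_m)$, and put $F_{\omega_K}=1-\sum_{x\ne\omega_K}F_x$. All the $F_x$ are good, they sum to one, and $F_x=\psi_x(W_m)+o(1)$ uniformly. For large $m$ they are positive.

Draw $(Y_0,a_1,\dots,a_m)\sim\nu\otimes q^m$, choose a label $x$ with probability $F_x$, and set $x_0=Y_0x$. Let $Q$ be the law of $(x_0,a_1,\dots,a_m)$. Its letters have law $q^m$. It is the sum over $x$ of the images of $F_x\cdot(\nu\otimes q^m)$ under $Y_0\mapsto Y_0x$. Each image is shift invariant, because $a_1(Y_0x)=Y_1x$. So $Q$ is admissible. Averaging Eq. **1** over $t$ gives

$$\sqrt m\operatorname{bias}(Q)=E\sum_xF_xW_m(x)\to E\sum_x\psi_x(Z)Z_x .$$

By Eq. **7**, and since $\varepsilon$ and $\mathcal C$ were arbitrary, $\liminf\sqrt m\,V_m\ge\max_{\mathcal C}\gamma_{\mathcal C}$.

We have $V_m\le e_m\le G_m$ by Eqs. **2** and **3**. Comparison with Eq. **5** forces all the $\gamma_{\mathcal C}$ to be equal, and shows that

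$$\sqrt m\,V_m,\quad\sqrt m\,e_m,\quad\sqrt m\,G_m\ \to\ \gamma. \qquad [8]$$

*Step 3: Proof of (ii).* Each variable $\max_yZ_y-Z_x$ is nonnegative with mean $\gamma$. So $\gamma=0$ exactly when all coordinates of $Z$ agree almost surely. By the formula for $\Sigma_{\mathcal C}$, this is equivalent to

$$g(Yx,a)=g(Yy,a)\quad\text{for all }x,y\in\Omega,\ a\in\mathcal A,\text{ and }Y\text{ in a closed class}. \qquad [9]$$

Assume Eq. **9**. Then $e_m\le B_m\le2H\Pr(T\ge m)\le C\rho^m$.

For the lower bound, choose $x,y$ to maximize $E|\eta|$, where $\eta=\xi_m(x)-\xi_m(y)$. Then $E|\eta|\ge B_m/K^2$. The function $g$ takes finitely many values, so its nonzero differences have absolute value at least some $c_0>0$. Hence

$$E\eta^2\ge c_0B_m/K^2. \qquad [10]$$

Define a signed measure $\Lambda$ on sequences $(x_0,a_1,a_2,\dots)$ by

$$\int F\,d\Lambda=E\Big(\eta\,\big(F(x,a_1,a_2,\dots)-F(y,a_1,a_2,\dots)\big)\Big).$$

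Let $\Lambda_t$ be its image under $(x_t,a_{t+1},\dots,a_{t+m})$, and let $\zeta$ be its image under $x_m$. The row vector $\zeta$ has sum zero and $\|\zeta\|_1\le4H$. Since $I-P$ is invertible on row vectors of sum zero, there is such a vector $\kappa$ with $\kappa-\kappa P=\zeta$, bounded uniformly in $m$. Put

$$\Pi=\sum_{t=0}^{m-1}\Lambda_t+\kappa\otimes q^m .$$

We check three properties of $\Pi$.

First, its marginal on the letters is zero, because that is true of every term.

Second, it is shift invariant. Let $\Phi_t$ be the image of $\Lambda$ under $(x_t,a_{t+1},\dots,a_{t+m-1})$. The two images of $\Lambda_t$ in *Definition 2* are $\Phi_t$ and $\Phi_{t+1}$. So those of $\Pi$ differ by $\Phi_0-\Phi_m+(\kappa-\kappa P)\otimes q^{m-1}$. Here $\Phi_0=0$ because $E(\eta\mid a_1,\dots,a_{m-1})=0$, while $\Phi_m=\zeta\otimes q^{m-1}$. The difference is zero.

Third, $\Pi$ has a bounded density. For $t\le m-1$, Eq. **9** gives $|\eta|\le2H1_{T>t}$, and the event $T>t$ is independent of $a_{t+1},a_{t+2},\dots$. So $|\Lambda_t(z,w)|\le2H\Pr(T>t)\,q^m(w)$ for every state $z$ and word $w$. Since $ET<\infty$, we get $|\Pi(z,w)|\le C_1q^m(w)$ for a constant $C_1>0$ independent of $m$.

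It follows that $Q=p\otimes q^m+c_1\Pi$ is admissible for $c_1=\min_zp(z)/C_1$. By Eq. **1** with $t=1$,

$$\operatorname{bias}(Q)=c_1\int g(x_0,a_1)\,d\Pi=c_1\sum_{t=1}^mE\big(\eta\,(\xi_t(x)-\xi_t(y))\big)=c_1E\eta^2 .$$

The terms with $t<m$ vanish because $\eta$ has conditional mean zero. Eqs. **2** and **10** now give $e_m\ge cB_m$.

*Step 4: Proof of (iii).* If some word acts as a constant map, it leads from every $Y$ to a constant map. So the closed classes consist of constant maps, and Eq. **9** holds.

Conversely, suppose that the sampler is not coalescent and that $\gamma=0$ for the indicator of every state. Eq. **9** is linear in $f$, so it holds for all $f$. It therefore holds for every function $h$, as we see by taking $f=h-Ph$.

Let $z\in\Omega$. By irreducibility, $z$ is in the range of some $Y$ in a closed class. This $Y$ is not constant, so its range contains some $z'\ne z$. Fix $a\in\mathcal A$. The composition chain can return from $aY$ to $Y$, so $az\ne az'$.

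Take $h$ to be the indicator of $az$. By Eq. **9**, $h(a'z)-h(a'z')$ does not depend on $a'\in\mathcal A$, and it equals $1$ at $a'=a$. Thus $a'z=az$ for all $a'\in\mathcal A$. Every row of $P$ is then a point mass, and irreducibility makes $P$ a permutation matrix. □

The constant $\gamma$ can be compared with ordinary MCMC. A letter can only merge level sets of $Y$, so all maps in a closed class have the same level sets. If there are $R$ of them, then $R$ copies of the chain survive forever, and $Z$ has at most $R$ distinct coordinates. Each has variance $\sigma^2$, because $Yx\sim p$ under $\nu$. Hence $\gamma\le\sigma\sqrt{2\log R}$.

We now pass from the order $m$ to the sample size $n$. Consider CUD inputs satisfying

$$D_{n,s}\le C_0^{\,s}\,n^{-\delta}\quad\text{for all }n,s\ge1, \qquad [11]$$

for some $C_0\ge1$ and $\delta>0$. The cells can be taken to be boxes when, for example, the proposal is drawn by inversion and one further input decides acceptance.

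**Theorem 4.** *Let $P$ be irreducible.*

*(i) Suppose that the cells are boxes and Eq. **11** holds. Then $\hat\mu_n-\mu=O((\log n)^{-1/2})$. If $\gamma=0$, then $\hat\mu_n-\mu=O(n^{-\alpha})$ for some $\alpha>0$.*

*(ii) If $\gamma>0$, then for each $x_0$ there is a CUD sequence satisfying Eq. **11** with $\delta=1/5$ for which $\sqrt{\log n}\,(\hat\mu_n-\mu)\to\sqrt2\,\gamma$.*

*Proof:* For (i), let there be $b$ cells. A word of length $m$ is a box in $[0,1]^{dm}$, so its frequency is within $2^{dm}D_{n,m}$ of its volume. Thus $\Delta_{n,m}\le(2^dbC_0)^mn^{-\delta}$. This is at most $n^{-\delta/2}$ when $m=\lfloor c\log n\rfloor$ for a small enough $c>0$. Now apply *Theorem 2* and *Theorem 3(ii)*.

For (ii), apply *Lemma 1* with $m_j=\lceil\log(j+1)\rceil$ and $\operatorname{bias}(Q_j)=V_{m_j}$. If $m_j<s$ then $j<e^s$. So $D_{n,s}\le Csn^{-1/5}+e^{2s}/n$, which gives Eq. **11**. By Eq. **8**,

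$$\frac1n\sum_{j\le k}jV_{m_j}\sim\frac{\gamma}{\sqrt{\log k}}\sim\frac{\sqrt2\,\gamma}{\sqrt{\log n}}.\qquad\square$$

The slow rate is not caused by imperfect equidistribution. It persists for the full period of a perfectly balanced generator. Suppose that there are $b\ge2$ cells of equal volume, as when the sampler reads a fixed number of leading bits. Call a cyclic list of $n=Lb^m$ inputs *balanced of order $m$* if every word of length $m$ occurs exactly $L$ times. Let $e_{m,L}$ be the largest value of $|\hat\mu_n-\mu|$ over such lists and all $x_0$.

**Theorem 5.** *Let $P$ be irreducible, with $b\ge2$ cells of equal volume. There is a constant $C$ such that, for all $m,L\ge1$,*

$$V_m-C/L\le e_{m,L}\le\min(G_m,B_m)+2Hm/n .$$

*In particular, for the periods $n=mb^m$, we have $\sqrt{\log_bn}\;e_{m,m}\to\gamma$.*

*Proof:* Extending the list periodically gives $\Delta_{n,m}=0$, so the upper bound is Eq. **3**.

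For the lower bound we adapt the Euler circuit construction of de Bruijn sequences (21). Form a graph on $\Omega\times\mathcal A^{m-1}$ in which $(x,a_1,\dots,a_m)$ is an edge from $(x,a_1,\dots,a_{m-1})$ to $(a_1x,a_2,\dots,a_m)$. The graph is strongly connected because $P$ is irreducible. Its circulations are the real shift invariant measures.

Let $Q$ be admissible with bias $V_m$, and let $L_0=\lceil1/\min_xp(x)\rceil$. By enlarging $C$ we may assume $L\ge L_0+K$. The circulation

$$b^m\big((L-L_0-K)\,Q+L_0\,p\otimes q^m\big)$$

is at least $1$ on every edge. It gives total weight $L-K$ to the $K$ edges carrying any one word. Round it to an integer circulation. Every edge still has weight at least $1$, and every word has total weight strictly between $L-2K$ and $L$. Take an Euler circuit with these multiplicities.

Ignoring the states, this circuit is a closed walk in the de Bruijn graph on $\mathcal A^{m-1}$. The amounts by which its word counts fall short of $L$ form a positive integer circulation on that graph. Append an Euler circuit for this circulation, starting from the same vertex. It has length at most $2Kb^m$. The first letters of the successive edges now form a balanced cyclic list.

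Start the sampler at the initial state of the first circuit, so that it follows that circuit. Rounding and the appended steps contribute $O(b^m)$ to the sum of $f-\mu$. So

$$n(\hat\mu_n-\mu)=b^m(L-L_0-K)V_m+O(b^m).$$

Dividing by $n$ proves the lower bound. The last claim follows from Eq. **8**, since $\log_bn\sim m$. □

## Gibbs Sampler

Suppose that $p$ is positive on a finite product space, and that each component is updated by inversion. An input smaller than every conditional probability sets the updated component to its first value, whatever the other components are. A run of such inputs that visits every component therefore acts as a constant map. So the random scan Gibbs sampler is coalescent. The deterministic scan sampler is too, with one sweep counted as one step. By *Theorem 3*, both have exponentially small $e_m$ for every $f$.

Any regular sampler with $P$ irreducible and aperiodic can be moved to the fast regime without changing $P$. Use $2d$ inputs per step, and put

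$$\phi'(\omega_k,(v,v'))=\phi(\omega_k,\ v+kv'\bmod1).$$

This sampler is regular and has transition matrix $P$. For $k\ne l$, the vectors $v+kv'$ and $v+lv'$ are independent and uniform modulo one, because a nonsingular integer matrix preserves the uniform measure on a torus. Two copies therefore move independently until they meet, as in Doeblin's coupling, and aperiodicity ensures that they do meet. Merging one pair at a time shows that $\phi'$ is coalescent. The resulting $\rho$ may be close to one when $K$ is large.

## Illustration

Our first example can be solved exactly. Let $p$ be uniform on $\{-1,1\}$ and let $f(x)=x$. Propose $-x$ when the proposal input is below $1/2$, and $x$ otherwise. Every proposal is accepted, and IID inputs produce IID states.

A word of length $m$ determines $|x_0+\dots+x_m|$. Averaging over windows gives $e_m\le E|x_0+\dots+x_m|/(m+1)$, with the $x_t$ independent signs. In the other direction, give the path $(x_0,\dots,x_m)$ the density $1+\operatorname{sign}(x_0+\dots+x_m)$ with respect to the uniform law. This law is exchangeable, hence shift invariant. Its letters are uniform, because the density averages to one over a path and its negative. Its bias equals the upper bound, so

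$$e_m=2^{-m}\binom{m}{\lfloor m/2\rfloor}.$$

Table 1 compares this formula with *Theorem 3*, where $\gamma=\sqrt{2/\pi}$. If we instead propose $-1$ or $+1$ according to the input, regardless of $x$, then $P$ is unchanged but $e_m=0$ for all $m$.

**Table 1. Worst-case error for the two-state sampler**

| $m$ | $e_m$ | $\gamma/\sqrt m$ |
|---|---|---|
| 2 | 0.5000 | 0.5642 |
| 4 | 0.3750 | 0.3989 |
| 16 | 0.1964 | 0.1995 |
| 64 | 0.0993 | 0.0997 |

Our second example is the zero-field Ising model on a finite connected graph with at least two sites. A state assigns a spin $x(j)=\pm1$ to each site, and $p(x)\propto\exp(\beta\sum_{j\sim k}x(j)x(k))$ with $\beta>0$. The Metropolis sampler uses one input to pick a site uniformly. It flips that spin if a second input is at most the acceptance probability. Since $\phi(-x,v)=-\phi(x,v)$, the copies started at $x$ and $-x$ never meet.

Any other pair of copies can be merged. A very small acceptance input flips the chosen spin in both copies, so we can bring the first copy to the all-plus state. The second is then not all-minus. Unless it is all-plus, it has a minus spin with a plus neighbor. Flipping that spin has a strictly higher acceptance probability in the second copy than in the first, so an interval of inputs flips it in the second copy only. Repeating this merges the pair. Hence every map in a closed class has a range of the form $\{z,-z\}$.

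If $f$ is even, as the energy is, then $g$ is even in $x$ and Eq. **9** holds. If $f$ is odd, as the magnetization is, then $g$ is odd in $x$. The coordinates of $Z$ are then one $N(0,\sigma^2)$ variable and its negative, so $\gamma=\sigma\sqrt{2/\pi}$.

Here $\sigma>0$ for every nonconstant $f$. Otherwise $h$ would be constant on the possible successors of each state. It would then depend only on the parity of the number of plus spins, and rejection at the all-plus state would make it constant.

So for this sampler the worst-case error in the energy decays exponentially in $m$, while the worst-case error in the magnetization is asymptotic to $\sigma\sqrt{2/(\pi m)}$.

## Conclusions

For regular irreducible samplers on finite state spaces, we have found how much accuracy equidistribution of order $m$ guarantees. Refs. 1 and 2 each prove consistency twice, once by coupling and once without it. *Theorem 3* shows that this division reflects a real difference. Coupling is not needed for consistency, but apart from deterministic cycles, coalescence is necessary and sufficient for a guarantee better than $m^{-1/2}$ on all integrands.

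These are worst-case results. The extremal inputs are built for a given sampler and integrand. We do not claim that any particular generator behaves this badly, and specially designed sequences may do far better. We have not treated infinite state spaces. When $\gamma>0$, however, a proof of a polynomial rate must use more about the inputs than the balance in *Theorem 5*. For aperiodic samplers, a coalescent implementation removes this obstacle without changing the transition matrix.

## References

1. Owen, A. B. & Tribble, S. D. (2005) *Proc. Natl. Acad. Sci. USA* **102,** 8844–8849.
2. Chentsov, N. N. (1967) *USSR Comput. Math. Math. Phys.* **7,** 218–233.
3. Tribble, S. D. & Owen, A. B. (2008) *Electron. J. Stat.* **2,** 634–660.
4. Chen, S., Dick, J. & Owen, A. B. (2011) *Ann. Stat.* **39,** 673–701.
5. Schnorr, C. P. & Stimm, H. (1972) *Acta Informatica* **1,** 345–359.
6. Bienvenu, L., Gimbert, H. & Pulari, S. (2025) arXiv:2510.18736.
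7. Dick, J., Rudolf, D. & Zhu, H. (2016) *Ann. Appl. Probab.* **26,** 3178–3205.
8. Dick, J. & Rudolf, D. (2014) *Electron. J. Probab.* **19,** no. 105.
9. Chen, S. (2011) Ph.D. thesis (Stanford Univ., Stanford, CA).
10. Liu, S. (2023) Langevin quasi-Monte Carlo, in *Advances in Neural Information Processing Systems* **36**.
11. Owen, A. B. (2026) arXiv:2608.17143.
12. Benjamini, I., Kozma, G. & Romik, D. (2006) *Electron. Commun. Probab.* **11,** 100–107.
13. Brent, R. P. (2010) arXiv:1005.1320.
14. Gordin, M. I. & Lifšic, B. A. (1978) *Soviet Math. Dokl.* **19,** 392–394.
15. Propp, J. G. & Wilson, D. B. (1996) *Random Struct. Algorithms* **9,** 223–252.
16. Nagaev, S. V. (1957) *Theory Probab. Appl.* **2,** 378–406.
17. Hoeffding, W. (1963) *J. Am. Stat. Assoc.* **58,** 13–30.
18. Hall, P. & Heyde, C. C. (1980) *Martingale Limit Theory and Its Application* (Academic, New York), Chapter 3.
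19. Schrijver, A. (2003) *Combinatorial Optimization* (Springer, Berlin), Chapter 11.
20. Knuth, D. E. (1998) *The Art of Computer Programming* (Addison–Wesley, Reading, MA), 3rd Ed., Vol. 2, Section 3.5.
21. Good, I. J. (1946) *J. London Math. Soc.* **21,** 167–169.
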